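# Limits of Stationary Iterative Refinement for a Subset of Eigenvectors of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terao, Ozaki, Imamura, and Ogita refine the eigenvectors of $k$ simple eigenvalues by a stationary iteration. We study how far any differentiable stationary iteration can improve on theirs. Convergence is local, in exact arithmetic, and in the worst case over large symmetric matrices whose other eigenvalues lie in a given finite union of intervals. Linear convergence is possible if and only if each step uses at least $k+\omega$ matrix–vector products, where $\omega$ counts the gaps between intervals that contain an odd number of targets. When $\omega=0$, coupling the columns in pairs removes the eigenvalue separation condition with no additional products or stored vectors. For $k=2$, the resulting convergence factor is optimal at that cost. For an even cluster well inside the gap of $[-1,-g]\cup[g,1]$, the factor is $1-\Theta(g)$, compared with $1-\Theta(g^2)$ for shift-and-square. With $k$ products per step, no amount of storage improves this order. For $k$ eigenvalues at distance of order $g$ to the right of $[-1,1]$, and any fixed number $b\ge k$ of products, the optimal factor is $1-\Theta(g)$ with fewer than $2k$ stored vectors and $1-\Theta(\sqrt g)$ with $2k$ or more.

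## 1. Introduction

Many computations need a few eigenpairs
$$Ax^{(j)}=\lambda_jx^{(j)},\qquad j=1,\dots,k,$$
of a large real symmetric matrix, to higher accuracy than a low-precision solver provides. Iterative refinement supplies the missing digits by repeating one fixed correction step.

Ogita and Aishima [8] gave such a step for a full eigenbasis. Terao, Ozaki, Imamura, and Ogita [15], extending [14], adapted it to $k\ll n$ eigenvectors. Their step takes $k$ matrix–vector products and passes only $k$ vectors to the next step. It converges locally with factor
$$\gamma=\frac{\max_{i>k}|\lambda_i|}{\min_{j\le k}|\lambda_j|}$$
under the separation condition $\gamma<1$. They reach interior eigenvalues by working with $A^2-\alpha I$, which doubles the number of products and squares the gap.

Chebyshev filtering [12] and momentum [1, 4, 10] converge faster, but they need either a second block of $k$ vectors or parameters that change from step to step.

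The limits of stationary methods have mainly been studied for a single linear system. Niethammer and Varga [7] analyzed multistep methods by conformal mapping. Sarlette [13] showed that, for a spectral interval, nothing is gained beyond one auxiliary vector. Arjevani, Shalev-Shwartz, and Shamir [2] obtained lower bounds for limited storage by evaluating the characteristic polynomial at $1$. Sign obstructions to convergence are known for indefinite splittings [16] and in integral control [6].

With several eigenvectors there is a further possibility: one column can serve as the memory of another. In this paper, we study what this coupling can achieve. We allow $b$ products per step and $k+m$ stored vectors, and we assume that the other eigenvalues lie in a finite union of intervals $\Omega$. We express a convergence factor $\rho$ through
$$T=\frac{1+\rho}{1-\rho}.$$
When $T$ is large, one decimal digit takes about $1.15\,T$ steps.

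We obtain the following results, in the worst case over matrices and dimensions.

- **Which subsets can be refined.** Linear convergence is possible exactly when $b\ge k+\omega$, where $\omega$ is the number of gaps of $\Omega$ containing an odd number of targets. Storage does not affect this threshold (Theorem 3.7).
- **How fast, with $k$ products.** We give two lower bounds and an algorithm for every $k$. They determine the optimal factor for $k\le2$ and $m=0$ on every such $\Omega$ (Theorem 3.8).
- **Interior eigenvalues.** Let $\Omega=[-1,-g]\cup[g,1]$, with an even number of targets in $[-g/2,g/2]$. Our algorithm has $T\le3/g$ with $b=k$ and $m=0$. Every method with $b=k$ has $T\ge1/g$, whatever its storage (Corollary 3.9). Shift-and-square has $b=2k$ and $T\ge1/g^2$.
- **Extremal eigenvalues.** Let $\Omega=[-1,1]$, with all targets in $[1+g,1+2g]$. For fixed $k$, $m$ and $b\ge k$, the optimal $T$ has order $1/g$ if $m<k$ and order $1/\sqrt g$ if $m\ge k$ (Corollary 3.12).

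The last result shows that the order attained in [15] is optimal even with $2k-1$ stored vectors. The argument of [2], transferred to this setting, gives only $g^{-k/(k+m)}$, and only for $b=k$. To obtain the sharp threshold, we follow the Newton polygon of the characteristic polynomial across the scales between $g$ and $1$.

The lower bounds concern differentiable stationary methods. They do not apply to Lanczos or LOBPCG. All results are local and assume exact arithmetic.

Section 2 fixes notation, and Section 3 contains the algorithm and the lower bounds. Section 4 evaluates two examples, Section 5 describes variants, and Section 6 concludes.

## 2. Notation

The targets $\lambda_1,\dots,\lambda_k$ are distinct real numbers, and $D_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The set $\Omega$ is a nonempty finite union of compact intervals of positive length and contains no target. A *gap* is a bounded component of $\mathbb R\setminus\Omega$. The number of gaps containing an odd number of targets is $\omega$.

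For a nonempty set $S\subseteq[k]=\{1,\dots,k\}$, put
$$\chi_S(\mu)=\prod_{j\in S}(\mu-\lambda_j),\qquad \kappa(S)=\left(\frac{\max_\Omega|\chi_S|}{\min_\Omega|\chi_S|}\right)^{1/|S|}.$$
We write $\chi=\chi_{[k]}$ and $\kappa_j=\kappa(\{j\})$. The spectral radius is denoted by $\operatorname{spr}$, and $e_j$ is the $j$th coordinate vector.

## 3. Main Results

Let $\mathcal A_n$ be the set of real symmetric $n\times n$ matrices that have the eigenvalues $\lambda_1,\dots,\lambda_k$ and $n-k$ further eigenvalues in $\Omega$. For $A\in\mathcal A_n$, an *eigenvector matrix* is an $X\in\mathbb R^{n\times k}$ with $X^{\mathsf T}X=I$ and $AX=XD_1$.

**Definition 3.1.** A *method of type $(b,m)$* in dimension $n$ updates a state $s=(\widehat X,Z)\in\mathbb R^{n\times(k+m)}$ by
$$q_i=Q_i(s,w_1,\dots,w_{i-1}),\quad w_i=Aq_i\quad(1\le i\le b),\qquad \widetilde s=F(s,w_1,\dots,w_b).\tag{3.1}$$
The maps $Q_i$ and $F$ may depend on $n$, $\Omega$ and $D_1$, but not otherwise on $A$, nor on the step number.

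The method comes with a nonempty relatively open set $\mathcal U$ of $n\times k$ matrices with orthonormal columns. Whenever $A\in\mathcal A_n$ has an eigenvector matrix $X\in\mathcal U$, we require that

- $s_*=(X,O)$ is a fixed point of (3.1);
- $Q_i$ and $F$ are differentiable at the arguments that arise from $s_*$.

The *factor* $\rho$ of the method is the supremum, over these pairs $(A,X)$, of the spectral radius of the derivative of $s\mapsto\widetilde s$ at $s_*$.

For $\rho<\rho'<1$, iterates started near $s_*$ satisfy $\|s_t-s_*\|\le C(\rho')^t\|s_0-s_*\|$ [9, Section 10.1]. Conversely, differentiating such an estimate bounds the spectral radius by $\rho'$.

The algorithm of [15] has type $(k,0)$. The set $\mathcal U$ accommodates the nonsingularity assumption in its compact WY construction. Our own methods need no restriction on $X$.

The best performance attainable in every dimension is
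$$T_*(b,m)=\sup_{n>k}\ \inf\frac{1+\rho}{1-\rho}.$$
The infimum runs over methods of type $(b,m)$ in dimension $n$ with $\rho<1$, and it is $\infty$ if there are none. Unused queries and auxiliary vectors can be set to zero, so $T_*$ is nonincreasing in $b$ and $m$.

### 3.1. Algorithm

#### 3.1.1. Refinement with coupled columns

Partition $[k]$ into ordered pairs and singletons. Choose a scalar $\alpha_{ij}$ for each pair $(i,j)$, and a $k\times k$ matrix $M$ that is block diagonal with respect to the partition. To *evaluate* column $j$ means to compute
$$w_j=A\widehat x_j,\qquad \widetilde d_j=\frac{\widehat x_j^{\mathsf T}w_j}{\widehat x_j^{\mathsf T}\widehat x_j},\qquad r_j=w_j-\widetilde d_j\widehat x_j .$$

**Algorithm 1** (one refinement step).

1. Evaluate the first column $i$ of each pair $(i,j)$.
2. Simultaneously for all pairs, set $\widehat x_j\leftarrow\widehat x_j+\alpha_{ij}(I-\widehat X\widehat X^{\mathsf T})r_i$.
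3. Evaluate all remaining columns, and put $R=(r_1,\dots,r_k)$.
4. Set $\widetilde e_{jj}=(1-\widehat x_j^{\mathsf T}\widehat x_j)/2$, and $\widetilde e_{ij}=\widehat x_i^{\mathsf T}r_j/(\widetilde d_j-\widetilde d_i)$ for all $i\ne j$.
5. Return $\widetilde X=\widehat X+\widehat X\widetilde E+(I-\widehat X\widehat X^{\mathsf T})RM$.

Line 4 is the Ogita–Aishima correction. With $\alpha_{ij}=0$ and $M=\operatorname{diag}(1/\widetilde d_j)$, the step agrees with that of [15] for orthonormal $\widehat X$ and separated Rayleigh quotients.

Algorithm 1 has type $(k,0)$. It uses two block products of total width $k$ and $\mathcal O(nk^2)$ further operations.

#### 3.1.2. Choice of the parameters

Call a set $S$ of one or two indices *admissible* if $\chi_S$ has constant sign on $\Omega$. Two targets in the same gap form an admissible set. So does one target outside the convex hull of $\Omega$. For admissible $S$, put
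$$\rho_S=\frac{\kappa(S)-1}{\kappa(S)+1}.$$

If $S=\{j\}$, choose $c$ so that the extreme values of $c\chi_S$ on $\Omega$ are $1\pm\rho_S$, and set $M_S=-c$.

If $S=\{i,j\}$, choose $c$ so that these extreme values are $(1\pm\rho_S)^2$, and set
$$\tau=\frac{1-\rho_S^2}{\lambda_i-\lambda_j},\qquad M_S=\tau\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad \alpha_{ij}=-\frac c\tau .\tag{3.2}$$

We also use two modifications for a singleton $\{j\}$.

- *Extra product.* In line 5, replace $r_j$ by $(A-\widetilde d_jI)r_j$ and set $M_{\{j\}}=-c$. Here $c(\mu-\lambda_j)^2$ has extreme values $1\pm\rho$ on $\Omega$, with $\rho=(\kappa_j^2-1)/(\kappa_j^2+1)$. The singleton need not be admissible.
- *Momentum* [4, 10]. If $\{j\}$ is admissible, keep one auxiliary vector $z$ and update it to $\widetilde z=\rho^2z-c(I-\widehat X\widehat X^{\mathsf T})r_j$. Use $\widetilde z$ as column $j$ of the last term in line 5. Here $c(\mu-\lambda_j)$ has extreme values $(1\pm\rho)^2$ on $\Omega$, with $\rho=(\sqrt{\kappa_j}-1)/(\sqrt{\kappa_j}+1)$.

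### 3.2. Convergence Analysis

**Lemma 3.2.** *Let $A\in\mathcal A_n$ have the eigenvector matrix $X$. Put $N=\sum\alpha_{ij}e_ie_j^{\mathsf T}$, summed over the pairs, and*
$$G(\mu)=\bigl(I+(\mu I-D_1)N\bigr)\bigl(I+(\mu I-D_1)M\bigr).$$
*Then $X$ is a fixed point of Algorithm 1. The eigenvalues of the derivative at $X$ are $0$ and the eigenvalues of $G(\mu)$, where $\mu$ runs over the non-target eigenvalues of $A$.*

*Proof.* Let $(X,X_\perp)$ be orthogonal, with $AX_\perp=X_\perp D_2$ and $D_2$ diagonal. Write $\widehat X=X+XF_1+X_\perp F_2$ with $F_1,F_2=\mathcal O(\epsilon)$. The Rayleigh quotients are $\lambda_j+\mathcal O(\epsilon^2)$, so the residual matrix of $\widehat X$ is
$$X(D_1F_1-F_1D_1)+X_\perp(D_2F_2-F_2D_1)+\mathcal O(\epsilon^2).$$
To first order, line 2 leaves $F_1$ unchanged and adds $(D_2F_2-F_2D_1)N$ to $F_2$. It does not alter the columns evaluated in line 1. Hence $R$ is the residual matrix of the updated $\widehat X$.

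Line 4 then gives $\widetilde E=-F_1+\mathcal O(\epsilon^2)$. To first order, line 5 therefore annihilates $F_1$ and adds $(D_2F_2-F_2D_1)M$ to the updated $F_2$. Altogether, the row of $F_2$ belonging to $\mu$ is multiplied on the right by $G(\mu)$. ∎

**Theorem 3.3.** *Choose the parameters of every block as in Section 3.1.2. Assign the value $\kappa(S)$ to an unmodified admissible block $S$, the value $\kappa_j^2$ to a singleton with an extra product, and the value $\sqrt{\kappa_j}$ to a singleton with momentum. Then, in every dimension, the method has factor less than $1$, and $T$ is at most the largest assigned value.*

*Proof.* The matrix $G(\mu)$ is block diagonal, so we treat each block separately. Let $\mu\in\Omega$.

An admissible singleton has $G_S=1-c\chi_S(\mu)\in[-\rho_S,\rho_S]$.

For a pair, put $u=\mu-\lambda_i$ and $v=\mu-\lambda_j$. Then $\tau(u-v)=\rho_S^2-1$ and
$$G_S=\begin{pmatrix}1&\alpha_{ij}u\\0&1\end{pmatrix}\begin{pmatrix}1+\tau u&-\tau u\\ \tau v&1-\tau v\end{pmatrix}.$$
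Consequently,
$$\det G_S=\rho_S^2,\qquad \operatorname{tr}G_S=1+\rho_S^2-c\chi_S(\mu)\in[-2\rho_S,2\rho_S].\tag{3.3}$$
Both eigenvalues therefore have modulus $\rho_S$.

With an extra product, the computation in Lemma 3.2 gives the multiplier $1-c(\mu-\lambda_j)^2\in[-\rho,\rho]$.

With momentum, let $f$ and $h$ be the components of $\widehat x_j$ and $z$ along an eigenvector for $\mu$. To first order,
$$\widetilde h=\rho^2h-c(\mu-\lambda_j)f,\qquad \widetilde f=f+\widetilde h.$$
This map has determinant $\rho^2$ and trace in $[-2\rho,2\rho]$. The components in the range of $X$ contribute only the eigenvalues $0$ and $\rho^2$. ∎

The characteristic polynomial given by (3.3) is that of second-order Richardson iteration [4] for the matrix $\chi_S(A)$. Here the two columns supply both the quadratic polynomial and the memory.

### 3.3. Necessary Conditions

#### 3.3.1. Previous work

Besides Schwarz's lemma and Jensen's formula, we use two classical results.

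**Lemma 3.4** (Bernstein; see [11, Section 5.5]). *Let $f$ be a polynomial of degree at most $\delta$, let $x\in\mathbb C$, and put $a=(|x-1|+|x+1|)/2$. Then*
$$|f(x)|\le\bigl(a+\sqrt{a^2-1}\bigr)^\delta\max_{[-1,1]}|f|.$$

**Lemma 3.5** (Asner [3], Kemperman [5]). *Suppose that all roots of the real polynomial $\sum_{l=0}^dc_ly^{d-l}$, with $c_0=1$, have negative real part. Set $c_l=0$ outside $0\le l\le d$. Then all minors of the Hurwitz matrix $(c_{2j-i})_{i,j=1}^d$ are nonnegative. In particular,*
$$c_{l-1}c_{l+2}\le c_lc_{l+1},\qquad 1\le l\le d-2.$$

#### 3.3.2. Analysis of an arbitrary method

We first reduce a method to a polynomial in two variables.

**Lemma 3.6.** *Consider a method of type $(b,m)$ in dimension $n$, with factor $\rho$. Let $1\le\ell\le n-k-b$ and $d=n(k+m)$. There is a real $d\times d$ matrix polynomial $J(\mu)$ of degree at most $b$ such that $p(z,\mu)=\det(zI-J(\mu))$ has the following properties.*

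- *(a) For $\mu\in\Omega$, all roots of $p(\cdot,\mu)$ satisfy $|z|\le\rho$.*
- *(b) The degree of $p$ in $\mu$ is at most $b\ell$.*
- *(c) The polynomial $p(1,\cdot)$ is divisible by $\chi^\ell$.*

*Proof.* Fix $X\in\mathcal U$ and $\mu_0\in\Omega$, and put $A_0=XD_1X^{\mathsf T}+\mu_0(I-XX^{\mathsf T})$. Let $q_1^*,\dots,q_b^*$ be the queries made for $A_0$ from $s_*=(X,O)$. Choose $U\in\mathbb R^{n\times\ell}$ with orthonormal columns that are orthogonal to $X$ and to these queries. Define
$$A(\mu)=A_0+(\mu-\mu_0)UU^{\mathsf T},\qquad \mathbf A=I_b\otimes A(\mu).$$
For $\mu\in\Omega$ we have $A(\mu)\in\mathcal A_n$. By induction on $i$, the queries and answers arising from $s_*$ do not depend on $\mu$.

Stack the queries into $q\in\mathbb R^{nb}$ and the answers into $w\in\mathbb R^{nb}$. Differentiating (3.1) at $(s_*,A(\mu))$ in a direction $(\dot s,\dot A)$ gives
$$\dot q=C\dot s+L\dot w,\qquad \dot w=\mathbf A\dot q+(I_b\otimes\dot A)q^*,\qquad \dot{\widetilde s}=E\dot s+B\dot w .$$
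The matrices $B,C,E,L$ do not depend on $\mu$, and $L$ is strictly block lower triangular. Thus
$$B_\mu:=B(I-\mathbf AL)^{-1}=B\sum_{i=0}^{b-1}(\mathbf AL)^i$$
is a polynomial in $\mu$, and
$$\dot{\widetilde s}=J(\mu)\dot s+B_\mu(I_b\otimes\dot A)q^*,\qquad J(\mu):=E+B_\mu\mathbf AC.\tag{3.4}$$
The degree of $J$ is at most $b$. Property (a) follows from the definition of $\rho$.

Since $\det(I-\mathbf AL)=1$, the Schur complement formula gives
$$p(z,\mu)=\det\begin{pmatrix}zI-E&-B\\-\mathbf AC&I-\mathbf AL\end{pmatrix}.$$
This matrix is affine in $\mu$, and the coefficient of $\mu$ has rank at most $b\ell$. This proves (b).

For (c), take $u$ in the range of $U$ and a column $x_j$ of $X$. Put $W=ux_j^{\mathsf T}-x_ju^{\mathsf T}$. For $\mu\in\Omega$ and small $t$, the state $(e^{tW}X,O)$ is a fixed point for the matrix $e^{tW}A(\mu)e^{-tW}\in\mathcal A_n$. At $t=0$,
$$\dot s=\dot{\widetilde s}=(ue_j^{\mathsf T},O),\qquad \dot A=(\lambda_j-\mu)(ux_j^{\mathsf T}+x_ju^{\mathsf T}).$$
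By (3.4), $(I-J(\mu))\dot s$ equals $\lambda_j-\mu$ times a vector polynomial. The identity holds on the infinite set $\Omega$, and hence for all $\mu$.

These vectors $\dot s$ form an $\ell$-dimensional space that does not depend on $\mu$. In a suitable fixed basis, $\ell$ columns of $I-J(\mu)$ are therefore divisible by $\mu-\lambda_j$. Since the targets are distinct, (c) follows. ∎

The test matrices may have multiple non-target eigenvalues. For continuously differentiable methods this is immaterial: the spectral radius is continuous in $A$, and those eigenvalues can be separated within $\Omega$.

**Theorem 3.7.** *For every $m\ge0$, we have $T_*(b,m)<\infty$ if and only if $b\ge k+\omega$. If $b<k+\omega$, then no method of type $(b,m)$ has $\rho<1$ in any dimension $n>k+b$.*

*Proof.* Suppose that $\rho<1$, and apply Lemma 3.6 with $\ell=1$. For $\mu\in\Omega$, the monic real polynomial $p(\cdot,\mu)$ has no root in $[1,\infty)$. Hence $p(1,\mu)>0$ on $\Omega$.

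By (b) and (c), $p(1,\cdot)=\chi\psi$ for a nonzero polynomial $\psi$ of degree at most $b-k$. At the two ends of a gap containing an odd number of targets, $\chi$ has opposite signs. So does $\psi$, which therefore has a root in that gap. It follows that $b-k\ge\omega$.

Conversely, pair the targets within each gap. This leaves $\omega$ of them unpaired, and we give each of these an extra product. The targets outside the convex hull of $\Omega$ are admissible singletons. Theorem 3.3 now gives $T_*(k+\omega,0)<\infty$. ∎

We next bound the rate when a step takes exactly $k$ products, as in [15].

**Theorem 3.8.** *Suppose that $\omega=0$. For every $m\ge0$,*
$$\max\left\{\kappa([k])^{\frac{k}{k+m}},\ \exp\left(\frac1{2k}\int_\Omega\left|\frac{\chi'(\mu)}{\chi(\mu)}\right|d\mu\right)\right\}\le T_*(k,m)\le\min_{\mathcal P}\max_{S\in\mathcal P}\kappa(S),$$
*where $\mathcal P$ runs over the partitions of $[k]$ into admissible sets. In particular,*
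$$T_*(k,0)=\kappa([k])\qquad\text{for }k\le2.$$

*Proof.* The upper bound is Theorem 3.3. For $k\le2$, the set $[k]$ itself is admissible, so the last assertion follows from the two-sided bound.

Take a method with $\rho<1$ in dimension $n>2k$, and apply Lemma 3.6 with $\ell=n-2k$. By (a)–(c), $p(1,\mu)=c\,\chi(\mu)^\ell$ for a constant $c\ne0$.

The first lower bound follows the argument of [2]. On $\Omega$,
$$(1-\rho)^d\le|p(1,\mu)|\le(1+\rho)^d.$$
Thus $\kappa([k])^{k\ell}\le T^d$. Now let $n\to\infty$, so that $\ell/d\to1/(k+m)$. This inequality also shows that $\rho>0$.

For the second bound, let $\sigma=\operatorname{sign}(\chi'/\chi)$ and define
$$f(z)=\int_\Omega\sigma(\mu)\frac{\partial_\mu p(z,\mu)}{p(z,\mu)}\,d\mu,\qquad |z|>\rho .$$
By (a), $f$ is holomorphic. Since $p$ is monic in $z$, we have $f(\infty)=0$. Moreover, $f(1)=\ell\int_\Omega|\chi'/\chi|$.

For fixed $z$, the quotient $\partial_\mu p/p$ is a sum of at most $k\ell$ terms $1/(\mu-\zeta)$ with $\zeta\notin\Omega$. Each term satisfies
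$$\int_\Omega\left|\operatorname{Im}\frac1{\mu-\zeta}\right|d\mu\le\pi.$$
Hence $|\operatorname{Im}f|\le\pi k\ell$.

It follows that $\xi\mapsto\tanh\bigl(f(\rho/\xi)/(4k\ell)\bigr)$ is holomorphic in the unit disc, is bounded by $1$, and vanishes at $0$. Schwarz's lemma at $\xi=\rho$ gives
$$f(1)\le4k\ell\operatorname{artanh}\rho=2k\ell\log T.\qquad∎$$

**Corollary 3.9.** *Let $\Omega=[-1,-g]\cup[g,1]$ with $0<g<1$, and suppose that $|\lambda_j|\le\theta g$ for all $j$, where $\theta<1$. Let $m\ge0$. If $k$ is odd, then $T_*(k,m)=\infty$. If $k$ is even, then*
$$\frac1g\le T_*(k,m)\le T_*(k,0)\le\frac{1+\theta g}{(1-\theta)g}.$$
*For the two targets $\pm\lambda$, Algorithm 1 is optimal for every $m$:*
$$T_*(2,m)=\sqrt{\frac{1-\lambda^2}{g^2-\lambda^2}}.$$

*Proof.* For odd $k$, apply Theorem 3.7. For even $k$, every pair satisfies $(1-\theta)^2g^2\le\chi_S\le(1+\theta g)^2$ on $\Omega$. Also,
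$$\int_\Omega\left|\frac{\chi'}{\chi}\right|d\mu=\sum_{j=1}^k\log\frac{1-\lambda_j^2}{g^2-\lambda_j^2}\ge2k\log\frac1g .$$
Theorem 3.8 gives the inequalities. For $\chi=\mu^2-\lambda^2$, its second lower bound equals its upper bound. ∎

### 3.4. Storage for Extremal Eigenvalues

For extremal targets, the sharp storage bound rests on the next lemma. Informally, a root of a stable real polynomial can shrink with a parameter $\nu$ only like $\nu^a$ with $a\in\frac12\mathbb Z$. If the product of $d$ roots shrinks faster than $\nu^{d/2}$, then one root must shrink at least like $\nu$. The proof has to allow a different root to do so at each scale.

**Lemma 3.10.** *Let $c_0=1$, and let $c_1,\dots,c_d$ be real polynomials of degree at most $\delta$. Suppose that, for every $\nu\in[0,1]$,*
$$\sum_{l=0}^dc_l(\nu)y^{d-l}=\prod_{i=1}^d(y+y_i),\qquad \operatorname{Re}y_i\ge r>0,\quad |y_i|\le2.$$
*If $c_d$ has more than $d/2$ roots in $|\nu|\le g$, counted with multiplicity, then*
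$$r\le2d^2\Gamma^{2d}g,\qquad \Gamma=144^\delta .$$

*Proof.* Since $c_d(0)\neq0$ and $r\le2$, we may assume that $0<g<1$. The $c_l$ are the elementary symmetric functions of the $y_i$. They are positive on $[0,1]$, because the real linear and quadratic factors have positive coefficients. On $[0,1]$ we therefore have
$$c_l\le(2d)^l,\qquad c_{d-l}\le(d/r)^lc_d,\qquad c_{l-1}c_{l+2}\le c_lc_{l+1},\tag{3.5}$$
where the last inequality is Lemma 3.5.

*Step 1: the size of a coefficient at each scale.* For a nonzero polynomial $f=a\prod_\zeta(\nu-\zeta)$ and $\beta\ge0$, define the Mahler measure
$$\mathcal M_\beta(f)=|a|\prod_\zeta\max(e^{-\beta},|\zeta|).$$
It is multiplicative in $f$. If $0<f\le f_1$ on $[0,1]$ and both degrees are at most $2\delta$, then
$$\mathcal M_\beta(f)\le\max_{|\nu|=e^{-\beta}}|f|\le6^{2\delta}\max_{[0,e^{-\beta}]}f_1\le\Gamma\,\mathcal M_\beta(f_1).\tag{3.6}$$
The first inequality follows from Jensen's formula. The second follows from Lemma 3.4 after mapping $[0,e^{-\beta}]$ onto $[-1,1]$, since $3+\sqrt8<6$. The third uses $|\nu-\zeta|\le2\max(e^{-\beta},|\zeta|)$.

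Put
$$v_l(\beta)=l^2\log\Gamma-\log\mathcal M_\beta(c_l),\qquad \beta_*=\log(1/g).$$
Up to a constant, $v_l$ is the sum of $\min(\beta,-\log|\zeta|)$ over the roots $\zeta$ of $c_l$. Thus $v_l$ is concave and piecewise linear, with integer slopes. We have $v_0=0$, and the slopes of $v_d$ exceed $d/2$ on $(0,\beta_*)$.

Apply (3.6) to (3.5). For $1\le l\le d$, the first two inequalities give
$$v_l\ge-l\log(2d),\qquad v_d-v_{d-l}\le l\log(d\,\Gamma^{2d}/r).\tag{3.7}$$
Since $(l-1)^2+(l+2)^2-l^2-(l+1)^2=4$, the third gives
$$v_{l+1}-v_{l-1}\le v_{l+2}-v_l,\qquad 1\le l\le d-2.\tag{3.8}$$

*Step 2: the Newton polygon.* For fixed $\beta$, let $l\mapsto V_l(\beta)$ be the greatest convex minorant of $l\mapsto v_l(\beta)$. Explicitly, $V_l$ is the minimum of $v_l$ and the functions
$$\frac{(j-l)v_i+(l-i)v_j}{j-i},\qquad i<l<j.$$
Hence each $V_l$ is concave and piecewise linear in $\beta$, with $V_0=0$ and $V_d=v_d$.

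Put $a_l=V_l-V_{l-1}$. Then $a_1=\min_{l\ge1}v_l/l$ and $a_d=\max_{l\ge1}(v_d-v_{d-l})/l$. By (3.7),
$$-\log(2d)\le a_1\le\dots\le a_d\le\log(d\,\Gamma^{2d}/r).\tag{3.9}$$

Fix $\beta$, and let $i<j$ be consecutive indices at which $V_l=v_l$. Between them, the polygon has slope $a=(v_j-v_i)/(j-i)$. If $j-i\ge3$, the points with indices $i+2$ and $j-2$ lie strictly above it, so
$$v_{i+2}-v_i>2a>v_j-v_{j-2}.$$
This contradicts (3.8).

Thus, at every $\beta$, the value $a_l(\beta)$ equals $(v_j-v_i)/(j-i)$ for some $i,j$ with $j-i\in\{1,2\}$. There are finitely many such functions, and all their slopes lie in $\frac12\mathbb Z$. Therefore all slopes of $\beta\mapsto a_l(\beta)$ lie in $\frac12\mathbb Z$.

*Step 3: summing over the scales.* Choose $0=\beta_0<\dots<\beta_P=\beta_*$ so that every $V_l$ is affine on each $[\beta_{t-1},\beta_t]$. On the $t$th interval, let $l_t$ be the least index with $V_l'>l/2$. It exists because $V_d'>d/2$, and it is positive because $V_0=0$. By minimality,
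$$a_{l_t}'=V_{l_t}'-V_{l_t-1}'>\tfrac12 .$$
Step 2 then gives $a_{l_t}'\ge1$ on this interval.

By concavity, once $V_l'\le l/2$ holds, it holds on all later intervals. Hence $l_1\le\dots\le l_P$. Since $a_l$ is nondecreasing in $l$,
$$\beta_*\le\sum_{t=1}^P\bigl(a_{l_t}(\beta_t)-a_{l_t}(\beta_{t-1})\bigr)\le a_d(\beta_*)-a_1(0).$$
Together with (3.9), this gives $1/g\le2d^2\Gamma^{2d}/r$. ∎

**Theorem 3.11.** *Let $\Omega=[-1,1]$ and $1<\lambda_1<\dots<\lambda_k$, so that $\kappa_j=(\lambda_j+1)/(\lambda_j-1)$. Set $\kappa_j=1$ for $j>k$. Let $b\ge k$, $K=k+m$, and $h=\lfloor K/2\rfloor+1$. There is a constant $c>0$, depending only on $k$, $m$ and $b$, such that*
$$c\max\{\kappa_h,\sqrt{\kappa_1}\}\le T_*(b,m)\le\max_{1\le j\le K}\sqrt{\kappa_j\kappa_{K+1-j}} .$$

*Proof.* For the upper bound, match $j$ with $K+1-j$, and regard indices above $k$ as auxiliary vectors. Two matched targets form a pair. A target matched with an auxiliary vector uses momentum, and a target matched with itself is a singleton. Theorem 3.3 gives the bound.

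For the lower bounds, take
$$n=2h(k+b)+1,\qquad \ell=n-k-b,\qquad d=nK.$$
Apply Lemma 3.6 to any method in this dimension with $\rho<1$.

The bound in terms of $\sqrt{\kappa_1}$ is the classical Chebyshev argument. For $\rho'>\rho$, Cauchy's formula and compactness give $\|J(\mu)^t\|\le C(\rho')^t$ uniformly on $[-1,1]$. The entries of $J(\mu)^t$ have degree at most $bt$. Applying Lemma 3.4 at $\lambda_1$, and letting $t\to\infty$ and $\rho'\to\rho$, gives
$$1\le\operatorname{spr}J(\lambda_1)\le\rho\left(\frac{\sqrt{\kappa_1}+1}{\sqrt{\kappa_1}-1}\right)^b.$$
The first inequality comes from Lemma 3.6(c). By Bernoulli's inequality, $1-\rho\le2b/(\sqrt{\kappa_1}+1)$, so $T\ge\sqrt{\kappa_1}/(2b)$.

If $h>k$, then $T\ge1=\kappa_h$. Suppose that $h\le k$, and write
$$p(1+y,1-2\nu)=\sum_{l=0}^dc_l(\nu)y^{d-l}.$$
By Lemma 3.6(a) and (b), the first assumptions of Lemma 3.10 hold with $r=1-\rho$ and $\delta=b\ell$. By Lemma 3.6(c), $c_d$ has at least $h\ell$ roots in $|\nu|\le g$, where $g=(\lambda_h-1)/2$. Our choice of $n$ gives
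$$2h\ell=(2h-1)n+1>Kn=d.$$
Lemma 3.10 now yields $1-\rho\le C_0g$, with $C_0$ depending only on $k$, $m$ and $b$. Therefore $\kappa_h=1+1/g\le(1+C_0)T$. ∎

**Corollary 3.12.** *Let $\Omega=[-1,1]$, $0<g\le1/4$, and $b\ge k$. Suppose that $t\ge1$ targets lie in $[1+g,1+2g]$ and the others lie in $[2,\infty)$. Then*
$$T_*(b,m)=\begin{cases}\Theta(1/g),&k+m<2t,\\[2pt] \Theta(1/\sqrt g),&k+m\ge2t,\end{cases}$$
*with constants depending only on $k$, $m$ and $b$.*

*Proof.* We have $1/g\le\kappa_j\le3/g$ for $j\le t$, and $\kappa_j\le3$ for $j>t$. If $K<2t$, then $h\le t$, and Theorem 3.11 gives $c/g\le T_*\le3/g$. If $K\ge2t$, the indices $j$ and $K+1-j$ cannot both be at most $t$. The theorem then gives $c/\sqrt g\le T_*\le3/\sqrt g$. ∎

Thus acceleration requires one partner for each slowly converging column. The partner may be an auxiliary vector or the approximation to a well-separated eigenvector. A cycle of fixed length is a stationary step with larger $b$, so the lower bound also covers cyclic choices of parameters.

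## 4. Numerical Examples

The numbers below are evaluated from the formulas for the convergence factors. They are not measurements. The last column gives $b/\log_{10}(1/\rho)$, the asymptotic number of matrix–vector products per decimal digit.

### 4.1. Interior eigenvalues

Let $\Omega=[-1,-0.01]\cup[0.01,1]$, with targets $\pm0.005$. Squaring merges the two targets, so the first two rows describe only the error outside their invariant subspace.

| Method | $b$ | $m$ | $T$ | Products per digit |
|---|---|---|---|---|
| Shift-and-square [15], best shift | 4 | 0 | 13333 | $6.1\times10^4$ |
| Three-term Chebyshev filter in $A^2$ | 4 | 2 | 115.5 | $5.3\times10^2$ |
| Algorithm 1 | 2 | 0 | 115.5 | $2.7\times10^2$ |

By Corollary 3.9, the last row is optimal among methods with $b=2$, for any storage.

### 4.2. Extremal eigenvalues

Let $\Omega=[-1,1]$, with targets $1.0001$ and $1.1$. With its best shift, the method of [15] has $T=\kappa_1$. Algorithm 1 has $T=\sqrt{\kappa_1\kappa_2}$.

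| Method | $b$ | $m$ | $T$ | Products per digit |
|---|---|---|---|---|
| Method of [15], best shift | 2 | 0 | 20001 | $4.6\times10^4$ |
| Algorithm 1 | 2 | 0 | 648.1 | $1.5\times10^3$ |

By Theorem 3.8, the last row is optimal among methods of type $(2,0)$.

## 5. Variants of the Proposed Method

### 5.1. One block product for extremal eigenvalues

In the setting of Theorem 3.11, line 2 of Algorithm 1 can be omitted. The improvement then consists only of replacing the division by $\widetilde d_j$ in [15] with multiplication by a block diagonal matrix.

For a pair $S=\{i,j\}$, take $\rho=\rho_S$ and $c>0$ as in (3.2). Set $\alpha_{ij}=0$, and choose $M_S$ with
$$m_{ii}=\frac{2(\rho\lambda_j-1)}{\lambda_j-\lambda_i},\qquad m_{jj}=\frac{2(\rho\lambda_i-1)}{\lambda_i-\lambda_j},\qquad m_{ij}m_{ji}=m_{ii}m_{jj}-c .$$
Then $\operatorname{tr}G_S=2\rho\mu$ and $\det G_S=2\rho\mu-1+c\chi_S(\mu)$. The determinant has leading coefficient $c$ and equals $\rho^2$ at $\mu=\pm1$, so it is $\rho^2-c(1-\mu^2)$. The characteristic polynomial is therefore
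$$(z-\rho\mu)^2+(\rho^2-c)(1-\mu^2).$$
It vanishes at $(z,\mu)=(1,\lambda_i)$, and since $\lambda_i>1$, this forces $c\le\rho^2$. For $|\mu|\le1$, the eigenvalues are thus conjugate or equal, with squared modulus $\det G_S\le\rho^2$. The bound of Theorem 3.3 is preserved.

### 5.2. Parameters from Rayleigh quotients

The lower bounds hold even for methods that know the targets exactly. The algorithms need only $\Omega$ and the partition.

Indeed, the parameters in Section 3.1.2 are continuous functions of the targets. They multiply residuals or auxiliary vectors, which vanish at the solution. Evaluating the parameters at the Rayleigh quotients therefore leaves the derivative at the solution unchanged.

In line 2, the quotient of column $j$ is not yet available. One can instead fix all parameters using sufficiently accurate initial quotients. By continuity of $G$ and compactness of $\Omega$, the factor is then arbitrarily close to the one obtained with exact parameters.

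## 6. Conclusion

Among differentiable stationary methods, the separation condition of [15] can be weakened to the parity condition $\omega=0$, and no further, without adding matrix–vector products. For even clusters well inside a symmetric interior gap, coupling the columns removes the squared gap of shift-and-square and attains the optimal order for $k$ products. For extremal clusters at distance of order $g$ from the remaining spectrum, the order attained in [15] is optimal until the number of stored vectors is doubled.

We have not determined $T_*(k,0)$ for general targets when $k\ge3$, and the constant in Lemma 3.10 is not optimized. The coefficient $\tau$ in (3.2) grows as paired eigenvalues approach each other. Its effect on the radius of convergence and on rounding errors requires a separate analysis.
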